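# Predicting Path Lengths Under Bounded Perturbation: The Optimal Error on Every Acyclic Graph, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

Measurement-based timing analysis runs a program along a few paths, fits weights to the edges of its control-flow graph, and predicts the remaining paths. If the true path lengths deviate from an edge-weight model by up to $\mu$, the predictions can be wrong by a large multiple of $\mu$. We determine the best achievable multiple for every directed acyclic graph, assuming that all of its source-sink paths can be measured. Let $b$ be the number of basis paths. For every budget $k\ge Cb\log^3 b$, where $C$ is an absolute constant, one plus the optimal multiple equals an explicit combinatorial parameter up to factors polylogarithmic in $b$. The same parameter governs predicting all path lengths, estimating the largest length, and finding a longest path. We also construct, in expected polynomial time, a single set of $O(b\log^3 b)$ tests that is optimal in this sense against all adaptive randomized algorithms with a polynomial budget. The proof rests on a dichotomy: either the graph splits into clusters that can be tested separately, or a random walk with jumps at all scales hides a long path in it.

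## 1. INTRODUCTION

Accurate timing models of processors are hard to build by hand. The GameTime method of Seshia and Rakhlin [2012] learns a model from end-to-end measurements instead. It treats the execution time of a path as a sum of unknown edge weights plus a path-dependent perturbation, whose mean is bounded by a parameter $\mu$. The paths of the unrolled control-flow graph span a space whose dimension $b$ is at most the number of edges. Measuring a suitable basis therefore yields a prediction for every path.

The price of this economy is that the perturbation is amplified. The error bound for GameTime contains the term $(2b+1)\mu$, however often the tests are repeated. General results on linear models reduce this to $O(\sqrt b)\mu$, which is nearly optimal for a chain of conditionals. Neither bound says what can be achieved on a given program. In particular, neither says whether a small fixed test set is the right strategy. An adaptive search with $b^{100}$ measurements might be far more accurate, and for general linear models it can be.

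We show that on graphs it cannot be. Throughout, every source-sink path is assumed to be measurable; Section 5 shows that this assumption cannot simply be dropped. Let $\mathrm{err}_k(G)$ be the smallest error, in units of $\mu$, that any adaptive randomized algorithm can guarantee on $G$ with $k$ measurements. Our results have three main features.

- *A characterization for each graph.* We define decompositions of $G$ into clusters, each decomposition having a size and a cost. For every $k\ge Cb\log^3b$, up to factors polylogarithmic in $b$ alone,
$$1+\mathrm{err}_k(G)\ \approx\ \min_{\mathcal D}\Big(\sqrt{\mathrm{size}(\mathcal D)}+\frac{\mathrm{cost}(\mathcal D)}{\log k}\Big).$$
This holds even for exponentially large budgets.

- *One small test set for all polynomial budgets.* In expected polynomial time we compute $O(b\log^3b)$ tests and a bound on their error. For every $k\ge2$, that bound is $O(\log^8b\,\log k)\,(1+\mathrm{err}_k(G))$. The tests depend only on the graph.

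- *Three problems with one answer.* These statements hold whether the goal is to predict every path, to estimate the worst-case execution time (WCET), or only to exhibit a nearly longest path.

Section 2 reviews earlier work, and Section 3 defines the model and outlines the argument. Section 4 contains the algorithm, the formal theorems and their proofs. Section 5 works out examples, and Section 6 concludes.

## 2. BACKGROUND AND RELATED WORK

### 2.1 Estimating Execution Time

Seshia and Rakhlin [2012] introduced the weight-perturbation model. Their tests form a barycentric spanner in the sense of Awerbuch and Kleinberg [2004]. Bundala and Seshia [2015] defined the accuracy of a test set, which we also use. They compute it by integer programming and add tests until a target accuracy is reached. They do not compare the outcome with the best that is possible for the same number of tests.

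### 2.2 Learning Theory

Our problem is a misspecified linear bandit whose actions are paths. For arbitrary features in dimension $d$, Lattimore et al. [2020] obtain error $O(\sqrt d)\mu$ from $O(d\log\log d)$ queries. Building on Du et al. [2020], they show that some feature sets require this error up to logarithmic factors. They also express the estimation error for given features as a minimum over all test sets. That expression does not say how the error depends on the budget, or how to find a good test set. Maran and Szepesvári [2026] show that certain kernel classes avoid square-root amplification. Barvinok [2014] gives a general tradeoff between dimension, accuracy and number of points, which we use for large budgets.

A chain of conditionals corresponds to learning an approximately linear set function. For this case, Chierichetti et al. [2015] proved an $O(\sqrt b)$ upper bound and a nearly matching lower bound for polynomial budgets. Feige et al. [2017] attained the upper bound with linearly many queries. We know of no earlier matching bounds for all graphs. Work on bandit shortest paths, such as Maiti et al. [2025], concerns regret when lengths are exactly additive.

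### 2.3 Miscellaneous

Our lower bound is inspired by the unpredictable paths of Benjamini et al. [1998] and Häggström and Mossel [1998]. Arias-Castro et al. [2008] used such paths to prove detection lower bounds on a lattice. Here we must construct them in an arbitrary acyclic graph, or else find a good test set.

Several other ingredients adapt known ideas. Lemma 4.4 is a sequential design argument in the manner of Wynn [1970]. Minimum-cost flow potentials were applied to chains in partial orders by Frank [1980]. Labeling vertices by sampled ancestors comes from reachability algorithms such as that of Fineman [2018]. The repeated sparsification in Lemma 4.1 resembles the elimination of directed Laplacians by Cohen et al. [2018].

## 3. THEORETICAL FORMULATION AND OVERVIEW

### 3.1 Theoretical Formulation

Let $G=(V,E)$ be a directed acyclic graph with source $s$ and sink $t$, in which every vertex lies on a source-sink path. Parallel edges are allowed. Let $\mathcal P\subseteq\{0,1\}^E$ be the set of source-sink paths, and let $b\ge2$ be the dimension of its span.

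We write $u\preceq v$ if $v$ is reachable from $u$, allowing $u=v$. For weights $w$ and any path $P$, we write $w(P)$ for the total weight of $P$. Logarithms have base 2. The letters $C$ and $c$ denote positive absolute constants whose values may change.

We assume that every vertex other than $t$ has out-degree two. This is arranged by contracting the outgoing edge of each vertex of out-degree one, and replacing larger branchings by binary trees. These operations preserve the paths and the linear functions on them. Afterwards $b=|E|-|V|+2=|V|$.

An *environment* is a function $\mathcal L:\mathcal P\to\mathbb R$ such that, for some $w\in\mathbb R^E$,
$$|\mathcal L(x)-w(x)|\le\mu\qquad\text{for all }x\in\mathcal P .$$
Measuring $x$ reveals $\mathcal L(x)$. Allowing negative weights is only a convenience. Adding to each edge a large multiple of the difference between the topological ranks of its ends makes all weights positive and shifts all path lengths equally. Random perturbations and changing weights are treated in Section 4.5.

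We consider three problems.

1. *Prediction.* Output an estimate of $\mathcal L(x)$ for every $x$. The error is the largest absolute deviation.
2. *WCET estimation.* Output a number. The error is its distance from $\max_x\mathcal L(x)$.
3. *Longest path.* Output a path $\hat x$. The error is $\max_x\mathcal L(x)-\mathcal L(\hat x)$.

Fix any one of them. Let $\mathrm{err}_k(G)$ be the infimum of the numbers $\gamma$ for which some algorithm, making at most $k$ measurements, has error at most $\gamma\mu$ with probability at least $2/3$ in every environment. The algorithm may be adaptive and randomized, may know $G$ and $\mu>0$, and may use unlimited computation. All our results hold for each of the three problems.

The *accuracy* $K(S)$ of a test set $S\subseteq\mathcal P$ is the least $K$ such that
$$\max_{x\in\mathcal P}|w(x)|\le K\max_{x\in S}|w(x)|\qquad\text{for all }w\in\mathbb R^E .$$

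**LEMMA 3.1.** *Suppose that for each $x\in S$ we are given a value within $\eta$ of $w(x)$. Let $\hat w$ minimize the largest deviation from these values, which is a linear program. Then $|\hat w(x)-w(x)|\le2K(S)\eta$ for all $x\in\mathcal P$. In particular, measuring $S$ solves all three problems with error at most $(4K(S)+2)\mu$.*

PROOF. The optimum of the program is at most $\eta$, so $|\hat w(x)-w(x)|\le2\eta$ on $S$. Now apply the definition of $K(S)$. With $\eta=\mu$, every $\hat w(x)$ is within $(2K(S)+1)\mu$ of $\mathcal L(x)$. For Problems 2 and 3, use a longest path under $\hat w$. □

### 3.2 Decompositions

**DEFINITION 3.2.** A *decomposition* $\mathcal D$ partitions $V\setminus\{t\}$ into a set of *fixed* vertices and any number of nonempty *clusters*. At each fixed vertex, it declares one outgoing edge *cut* and the other *default*. We let $\mathrm{size}(\mathcal D)$ be the size of the largest cluster, or 1 if there are no clusters.

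For $x\in\mathcal P$, let $\mathrm{cut}(x)$ be the number of cut edges on $x$. List the cluster vertices of $x$ in order, and let $\mathrm{blocks}(x)$ be the number of maximal stretches of this list that lie in a single cluster. Define
$$\mathrm{cost}(\mathcal D)=\max_{x\in\mathcal P}\Big(1+\mathrm{cut}(x)+\mathrm{blocks}(x)+\sum_{\text{clusters }B\text{ met by }x}\sqrt{|B|}\Big),$$
$$\Lambda_\sigma(G)=\min_{\mathcal D}\Big(\sqrt{\mathrm{size}(\mathcal D)}+\frac{\mathrm{cost}(\mathcal D)}{\sigma}\Big)\qquad(\sigma\ge1).$$

Clusters need not be connected. A path pays $\sqrt{|B|}$ for a cluster only once, and pays one unit for each return to it.

### 3.3 Overview of the Approach

For the upper bound, we test each cluster separately. The main difficulty is to charge only a logarithmic amount for each return to a cluster while using nearly linearly many tests.

To find a good decomposition, we repeatedly remove a fraction of the vertices that are still unassigned. At each scale $j$, a minimum-cost flow tries to give every such vertex a *jump* to $4^j$ nearby descendants. If many vertices cannot be served, the dual potential shows how to fix them or group them into small clusters.

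Otherwise, most vertices have jumps at every scale. We superimpose the flows, take a random walk along the result, and place signed weights according to its choices. The walk collects only the positive weights, so it is a long path. The jumps keep any prescribed test from following it for long, and the weights that a test does meet largely cancel. The perturbation can then conceal the remainder.

## 4. ALGORITHM AND THEORETICAL RESULTS

### 4.1 From a Decomposition to a Test Set

We first treat a single cluster. The paths in the next lemma need not start at $s$ or end at $t$.

**LEMMA 4.1.** *Given $d\ge1$ nonempty paths of $G$, called segments, one can compute in expected polynomial time $O(d\log^3(2d))$ paths, called probes, with the following property. Suppose that $|w(P)|\le1$ for every probe $P$. Let $P_1,\dots,P_h$ be edge-disjoint subpaths of one $x\in\mathcal P$, each a concatenation of segments. Then*
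$$\Big|\sum_{i=1}^h w(P_i)\Big|\le C(\sqrt d+h)\log(2d).$$

PROOF. *Step 1: a random walk.* Call a sequence of segments a *chain* if the end of each reaches the start of the next. Repeatedly remove a longest chain until no segments remain. Complete each removed chain to a source-sink path by connecting paths, and give it weight $r/d$ if it has $r$ segments.

Let $H$ be the acyclic multigraph whose arcs are the segments and the nonempty connecting paths, with their endpoints in $G$ as vertices. It has at most $3d$ arcs and at most $2d+1$ vertices other than $t$. The weighted chains form a unit flow $q$ on $H$, with $q_e\ge1/d$ on every arc. Regard $w$ as a function on arcs, and put $\|f\|^2=\sum_eq_ef_e^2$.

Consider any chain. The member that was removed $i$-th from last was removed in a chain of at least $i$ segments. Hence
$$\sum_{e\text{ in the chain}}1/q_e\le d(1+\ln d).\tag{1}$$

Consider the walk from $s$ that chooses each outgoing arc with probability proportional to its flow. It uses arc $e$ with probability $q_e$.

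*Step 2: the probes.* Number the vertices of $H$ other than $t$ in topological order. Let $L=\lceil\log(2d+1)\rceil$ and $\varepsilon=1/(2L)$. Divide the numbers into dyadic intervals, from a single interval at depth 0 to singletons at depth $L$.

The *trace* of the walk on an interval $I$ is the subpath formed by its arcs with tails in $I$. Let $\nu_I$ be the law of the trace, restricted to nonempty traces and not renormalized. Call a function of the trace *linear* if it is a sum of values assigned to its arcs.

Every function of the last arc is linear, because that arc is the only one whose head is outside $I$. Every function of the starting vertex is also linear. Indeed, the indicator of starting at $u\in I$ is the number of arcs of the trace leaving $u$ minus the number entering $u$.

Let $d_I$ be the number of arcs with tails in $I$. By Lemma A.1, there is a measure $\hat\nu_I$ on $O(d_I/\varepsilon^2)$ traces such that
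$$(1-\varepsilon)\int f^2\,d\nu_I\le\int f^2\,d\hat\nu_I\le(1+\varepsilon)\int f^2\,d\nu_I\qquad\text{for all linear }f.\tag{2}$$
The probes are these traces, over all $I$, together with the single arcs of $H$. Their number is $O(dL^3)$.

To compute $\hat\nu_I$, note that a linear $f$ is a function of the start plus a sum of martingale differences, one for each arc used. Every possible start and every arc has probability at least $1/d$. Cauchy–Schwarz therefore gives $f^2\le4d^2\int f^2d\nu_I$ pointwise. By Lemma A.2, polynomially many samples approximate $\nu_I$, and Lemma A.1 can be applied to those samples. The second moments of $\nu_I$ are computable by dynamic programming, so we can check (2) and repeat if it fails.

We need one consequence of (2). Let $f$ be linear, and let $m$ and $\hat m$ be its conditional means given the start, under $\nu_I$ and $\hat\nu_I$ respectively. Then
$$\int(\hat m-m)^2\,d\nu_I\le4\varepsilon^2\int(f-m)^2\,d\nu_I.\tag{3}$$
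To see this, note that $g=\hat m-m$ and $f-m$ are linear and are orthogonal under $\nu_I$. The bilinear form of (2) gives
$$(1-\varepsilon)\int g^2d\nu_I\le\int g^2d\hat\nu_I=\int g\,(f-m)\,d\hat\nu_I\le\varepsilon\Big(\int g^2d\nu_I\int(f-m)^2d\nu_I\Big)^{1/2}.$$

*Step 3: a bounded potential.* Assume that $|w|\le1$ on the probes. We construct a function $\phi$ on the vertices of $H$ such that
$$|\phi|\le L+1,\qquad\|w^\phi\|\le C,\qquad\text{where }w^\phi_e=w_e+\phi(z)-\phi(y)\text{ for }e=(y,z).\tag{4}$$

Arcs into $t$ have *depth* 0. Any other arc $(y,z)$ has as its depth the least $i$ for which $y$ and $z$ lie in different intervals of depth $i$. In that case the interval $I$ of depth $i$ containing $z$ is a right child, so every arc leaving $I$ has depth less than $i$.

Define $\psi$ on arcs by induction on depth. Put $\psi(e)=0$ at depth 0. Otherwise, with $z$ and $I$ as above, let $\psi(e)$ be the $\hat\nu_I$-mean of
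$$f(P)=w(P)+\psi(\text{last arc of }P)$$
over the traces $P$ starting at $z$. Such traces have positive $\hat\nu_I$-mass by (2). They are probes, so $|\psi(e)|$ is at most the depth of $e$.

For $0\le i\le L$, let $\phi_i(y)$ be the true expectation of $f(P)$, where $P$ is the walk from $y$ until it leaves its interval of depth $i$. Put $\phi=\phi_L$ and $\phi(t)=0$. Since single arcs are probes, $|\phi|\le L+1$. For $e=(y,z)$, define
$$\gamma^i_e=w_e-\phi_i(y)+\begin{cases}\psi(e)&\text{if }e\text{ has depth at most }i,\\ \phi_i(z)&\text{otherwise.}\end{cases}$$
These values have mean zero over the arcs leaving each vertex, so they are martingale differences. In particular, $\|\gamma^0\|^2$ is the variance of the weight of the whole walk. Applying (2) at depth 0 to $w$ and to the constant function gives $\|\gamma^0\|^2\le(1+\varepsilon)/(1-\varepsilon)\le3$.

For $i\ge1$, put $\eta^i_e=\psi(e)-\phi_{i-1}(z)$ on arcs $e=(y,z)$ of depth $i$, and $\eta^i_e=0$ on other arcs. On a right child $I$ of depth $i$, the conditional mean of $f$ given the start is $\phi_{i-1}$. Moreover, $f$ minus this mean is the sum of $\gamma^{i-1}$ along the trace. Summing (3) over these intervals gives
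$$\|\eta^i\|\le2\varepsilon\|\gamma^{i-1}\|.\tag{5}$$

Let $\delta_i=\phi_i-\phi_{i-1}$. Along a trace $P$ on any interval of depth $i$, telescoping gives
$$\eta^i_{\text{last arc of }P}=\delta_i(\text{start of }P)+\sum_{e\in P}(\gamma^i_e-\gamma^{i-1}_e).$$
Square this identity, integrate, and sum over the intervals of depth $i$. By orthogonality of martingale differences,
$$\|\eta^i\|^2=\sum_I\int\delta_i(\text{start})^2\,d\nu_I+\|\gamma^i-\gamma^{i-1}\|^2.\tag{6}$$
By (5) and (6), $\|\gamma^i\|\le(1+1/L)\|\gamma^{i-1}\|$. Hence every $\|\gamma^i\|$ is $O(1)$, and $\sum_i\|\eta^i\|=O(1)$.

On arcs of depth 0 we have $w^\phi=\gamma^L$. On an arc $e=(y,z)$ of depth $i\ge1$,
$$w^\phi_e=\gamma^L_e-\eta^i_e+\sum_{i'\ge i}\delta_{i'}(z).$$
For each $i'\ge i$, using this arc starts a trace of depth $i'$ at $z$. So, by (6), the terms involving $\delta_{i'}$ have norm at most $\|\eta^{i'}\|$. Therefore $\|w^\phi\|\le\|\gamma^L\|+2\sum_i\|\eta^i\|=O(1)$, which proves (4).

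*Step 4: conclusion.* Replacing $w$ by $w^\phi$ changes each $w(P_i)$ by at most $2(L+1)$. The segments in $P_1,\dots,P_h$ form a chain. By Cauchy–Schwarz, (1) and (4), their total $w^\phi$-weight has absolute value at most $C\sqrt{d(1+\ln d)}$. □

**LEMMA 4.2.** *From a decomposition $\mathcal D$ one can compute, in expected polynomial time, a test set $S$ with $|S|=O(b\log^3b)$ and $K(S)\le C\log b\cdot\mathrm{cost}(\mathcal D)$.*

PROOF. Choose an arbitrary default edge at each cluster vertex as well. Let $D_v$ be the path of default edges from $v$ to $t$, and fix a path $O_v$ from $s$ to $v$. For $e=(u,v)$, put $\bar w_e=w_e+w(D_v)-w(D_u)$. Then $\bar w$ vanishes on default edges, and $w(x)=w(D_s)+\bar w(x)$. For any path $P$ from $u$ to $v$,
$$\bar w(P)=w(O_uPD_v)-w(O_uD_u).$$
To *probe* $P$ means to put these two source-sink paths in $S$. If $|w|\le1$ on $S$, then $|\bar w(P)|\le2$.

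A *segment of the cluster $B$* is a nonempty path with both ends in $B$, with only fixed vertices in its interior, and with no cut edge. It is determined by its first edge, so there are at most $2|B|$ of them. Put $D_s$ in $S$ and probe every edge. For each cluster that has segments, probe the paths given by Lemma 4.1. This uses $O(b\log^3b)$ tests.

Split $x\in\mathcal P$ at its cluster vertices. A *run* is a maximal union of consecutive pieces that are segments; these pieces necessarily belong to one cluster. A piece that starts at a cluster vertex and is not a segment either contains a cut edge or follows the end of a block. Every run is followed by such a piece. Thus $x$ has at most $\mathrm{cut}(x)+\mathrm{blocks}(x)$ runs, and at most $2\,\mathrm{cut}(x)+\mathrm{blocks}(x)$ non-default edges outside its runs.

Suppose $|w|\le1$ on $S$. Each of those edges contributes at most 2 to $|\bar w(x)|$. By Lemma 4.1, the $h_B$ runs in a cluster $B$ contribute at most $C(\sqrt{|B|}+h_B)\log b$ together. Summing proves the lemma. □

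A larger budget lets us test several clusters at once.

**LEMMA 4.3.** *For every decomposition $\mathcal D$ and integer $p\ge1$, there is a test set $S$ with $|S|\le b^{Cp}$ and $K(S)\le C\big(\sqrt{\mathrm{size}(\mathcal D)}+\mathrm{cost}(\mathcal D)/p\big)$.*

PROOF. Keep the notation of the previous proof, and put $D_s$ in $S$. For each pair of vertices joined by a concatenation of segments, fix one such concatenation as *canonical*. For a set $\mathcal G$ of clusters, let $x^{\mathcal G}$ be obtained from $x$ by replacing each run in those clusters by the canonical path with the same ends. Let $x'$ be obtained by replacing all runs.

The path $x'$ is a concatenation of $O(\mathrm{cost}(\mathcal D))$ pieces, each a canonical path, a single edge, or a path of default edges. There are $O(b^2)$ possible pieces. Probe all concatenations of at most $p$ of them. If $|w|\le1$ on $S$, then $|w(x')|\le C(1+\mathrm{cost}(\mathcal D)/p)$.

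Now let $\mathcal G$ be any nonempty set of at most $p$ clusters, the largest of size $N$. The vectors $x-x^{\mathcal G}$, for $x\in\mathcal P$, lie in the span of at most $2pN$ segments. Their $p$-th tensor powers lie in a space of dimension at most $\binom{2pN+p}{p}\le(3eN)^p$.

Apply Lemma A.3 to these tensor powers. For each selected vector, put the corresponding paths $x$ and $x^{\mathcal G}$ in $S$. The $p$-th power of a linear function is linear in the tensor power. Taking $p$-th roots, we get $|w(x)-w(x^{\mathcal G})|\le C\sqrt N$ for all $x\in\mathcal P$. Doing this for every $\mathcal G$ takes $b^{Cp}$ tests.

Given $x$, sort the clusters it meets by decreasing size and divide them into consecutive groups of $p$. Then $x-x'$ is the sum of $x-x^{\mathcal G}$ over the groups. For each group after the first, $\sqrt N$ is at most the average of $\sqrt{|B|}$ over the preceding group. Hence $|w(x)-w(x')|\le C\big(\sqrt{\mathrm{size}(\mathcal D)}+\mathrm{cost}(\mathcal D)/p\big)$. □

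### 4.2 Computing a Decomposition

We begin with two subroutines.

**LEMMA 4.4.** *Let $M\subseteq V\setminus\{t\}$ have size $n\ge1$. In polynomial time one can find a unit source-sink flow $q$ and, for each $v\in M$, an outgoing edge $e_v$ with the following properties. The flow on $e_v$ is positive and is at most the flow on the other edge leaving $v$. With $\ell_v=1/q(e_v)$,*
$$\sum_{v\in M:\ e_v\in x}\ell_v\le8n\qquad\text{for all }x\in\mathcal P.$$

PROOF. Maintain a multiset of $F$ paths, starting with one path through each of the $2n$ edges leaving vertices of $M$. Let $N(e)$ count the paths through $e$. Put $q(e)=N(e)/F$, and let $e_v$ be an edge leaving $v$ with the smaller count. While some path violates the inequality, add it to the multiset. Such a path is found by a longest-path computation.

Let $e_v'$ be the other edge leaving $v$, and consider
$$\Psi=-\sum_{v\in M}\ln\Big(\frac F{N(e_v)}+\frac F{N(e_v')}\Big).$$
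Initially $\Psi\ge-n\ln(4n)$, and always $\Psi\le-n\ln4$. Incrementing $N(e_v)$ decreases $1/N(e_v)+1/N(e_v')$ by a fraction at least $1/(4N(e_v))$. So the new counts from a violating path raise $\Psi$ by at least $2n/F$, while incrementing $F$ lowers it by at most $n/F$. The sum of $1/F$ over all iterations is therefore at most $\ln n$, and the process stops with $F\le2n^2$. □

**LEMMA 4.5.** *Suppose each vertex of $Q\subseteq V$ has fewer than $N$ descendants in $Q$, counting itself. In expected polynomial time, $Q$ can be partitioned into sets of size less than $N$ so that, along any path, the vertices of $Q$ form $O(\log^2b)$ consecutive stretches, each inside one set.*

PROOF. Let $A(v)=\{u\in Q:u\preceq v\}$ and $i(v)=\lfloor\log|A(v)|\rfloor$. For each $i$, form $S_i$ by including each vertex of $Q$ independently with probability $\min(1,C2^{-i}\log b)$. By Chernoff's bound, with probability at least $1/2$, every set $A(v)\cap S_{i(v)}$ is nonempty and has size $O(\log b)$. Repeat until this holds.

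Group the vertices by the pair $(i(v),A(v)\cap S_{i(v)})$. The members of a group have a common ancestor in $Q$, so there are fewer than $N$ of them. Along a path, $i(v)$ does not decrease. While it stays constant, the set $A(v)\cap S_{i(v)}$ can only grow. □

**One round of the algorithm.** The algorithm has integer parameters $J\ge0$ and $\sigma\ge1$. Put $\Gamma=2^J\sigma$. Let $M$ be the set of unassigned vertices, let $n=|M|$, and apply Lemma 4.4.

Give each $e_v$ length $\ell_v$, and give all other edges length zero. Let the *clock* $\tau(z)\in[0,8n]$ be the length of a longest path from $s$ to $z$. For $0\le j\le J$, define
$$\alpha=\frac\Gamma n,\qquad T_j=\frac{2^j}\alpha,\qquad R_j=72(J+1)^2\,\frac\Gamma{2^j}.$$
A *$j$-slab* is the set of vertices with a given value of $\lfloor\tau/T_j\rfloor$. There are at most $9\Gamma/2^j$ such slabs.

For each $j$, form a network with the following arcs:

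- the edges of $G$, with infinite capacity and cost 0;
- for each $v\in M$, an arc from $v$ to a new vertex $\hat v$, with capacity 1 and cost $-1$;
- for $u,v\in M$ such that $v\preceq u$ and the head of $e_u$ is in the $j$-slab of $v$, an arc *labeled $u$* from $\hat v$ to that head, with capacity $4^{-j}$ and cost 0;
- a return arc from $t$ to $s$, with infinite capacity and cost $R_j$.

Compute a minimum-cost circulation. Without the return arc, it is a source-sink flow $f_j$ in an acyclic network. The circulation has cost at most zero, so
$$\text{the value of }f_j\text{ is at most }n/R_j.\tag{7}$$

The residual network has integer costs and no negative cycle. Shortest distances in it give an integer function $\Phi_j$ such that $\Phi_j(\text{head})\ge\Phi_j(\text{tail})-\text{cost}$ on every unsaturated arc. In particular, $\Phi_j$ is nondecreasing along the edges of $G$, and $\Phi_j(t)-\Phi_j(s)\le R_j$.

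Define the *$j$-level* of $z\in V$ to be $\lfloor\tau(z)/T_j\rfloor+\Phi_j(z)$. Along any path, it is nondecreasing and takes $O(R_j)$ values. Define two sets:

- $X_j$ consists of the $v\in M$ for which the ends of $e_v$ have different $j$-levels.
- $Q_j$ consists of the $v\in M\setminus X_j$ for which fewer than $4^j$ vertices $u\in M\setminus X_j$ satisfy $v\preceq u$ and have the same $j$-level as $v$.

**LEMMA 4.6.** *If $v\in M\setminus(X_j\cup Q_j)$, then $f_j$ saturates the arc from $v$ to $\hat v$.*

PROOF. There are at least $4^j$ vertices $u$ as in the definition of $Q_j$. For each of them, the head of $e_u$ has the same level as $v$. Both summands of the level are monotone, so this head has the same slab and the same value of $\Phi_j$ as $v$. If the arc into $\hat v$ were unsaturated, then $\Phi_j(\hat v)>\Phi_j(v)$. All the arcs from $\hat v$ with these labels would then be saturated. They would carry at least one unit, a contradiction. □

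---

**Algorithm 1** DECOMPOSE$(J,\sigma)$

1. Set $M\leftarrow V\setminus\{t\}$.
2. While $M\ne\emptyset$:
   - (a) Compute $X_j$ and $Q_j$ for $0\le j\le J$.
   - (b) Choose $j$ with $|X_j\cup Q_j|\ge|M|/(2J+2)$. If there is none, **fail**.
   - (c) Make each $v\in X_j$ fixed, with $e_v$ as its cut edge.
   - (d) Within each $j$-level, partition $Q_j$ into clusters by Lemma 4.5 with $N=4^j$.
   - (e) Remove $X_j\cup Q_j$ from $M$.
3. Return the decomposition.

---

**LEMMA 4.7.** *Algorithm 1 does not fail if $2^J\ge b$. Any decomposition it returns has size at most $4^J$ and cost $O((J+1)^3\,\Gamma\log^3b)$.*

PROOF. If $2^J\ge b$, then $T_0\le1\le\ell_v$ for every $v\in M$, so $X_0=M$. The bound on the size is immediate.

There are $O((J+1)\log b)$ rounds. Fix a path $x$ and a round, with chosen scale $j$. The path contains $O(R_j)$ edges cut in this round, since each one raises the level.

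List the vertices of $M\setminus X_j$ on $x$. Within each level, those in $Q_j$ form a suffix, by the definition of $Q_j$. So the newly clustered vertices form $O(R_j\log^2b)$ stretches of this list, each inside one cluster. Each new cluster has size less than $4^j$. The new clusters met by $x$ therefore contribute
$$O(2^jR_j\log^2b)=O((J+1)^2\,\Gamma\log^2b)$$
to $\sum\sqrt{|B|}$.

Finally, consider two consecutive entries in the final list of cluster vertices of $x$ that lie in different clusters. Choose the one that was assigned first, breaking ties arbitrarily. In its round both were in $M\setminus X_j$, and no vertex of its cluster lay between them. It was therefore an end of one of the stretches counted above. Thus $\mathrm{blocks}(x)$ is at most one plus twice the total number of stretches. Summing over rounds completes the proof. □

### 4.3 Hiding a Long Path When the Algorithm Fails

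The next lemma is the central step of the lower bound.

**LEMMA 4.8.** *Suppose that DECOMPOSE$(J,\sigma)$ fails, and put $D=4J+2$. There is a random $w\in[-1,1]^E$ such that:*

*(i) $\max_{x\in\mathcal P}w(x)\ge\Gamma/16$ with probability at least $1/128$;*

*(ii) for every $x\in\mathcal P$ and every integer $\xi\ge\sigma$, $\ \Pr\big(|w(x)|\ge14\sqrt D\,\xi\big)\le3e^{-\xi}$.*

PROOF. Use the notation of the failing round. Call $v\in M$ *good* if it belongs to no $X_j\cup Q_j$. At least $n/2$ vertices are good. For a good $v$, the edge $e_v$ stays inside a 0-slab, so $\ell_v<T_0$ and $a_v:=\alpha\ell_v<1$.

*Step 1: the walk and the weights.* Put $\rho_j=72(J+1)/T_j$. We superimpose the flows $q,\rho_0f_0,\dots,\rho_Jf_J$ on a multigraph with vertex set $V$, keeping their arcs separate.

For $v\in M$, the copy of $e_v$ carrying $q$ is the *plus arc* of $v$. From the copy of the other outgoing edge carrying $q$, split off a *minus arc* with the same flow $q(e_v)$.

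In $\rho_jf_j$, replace each two-step route through $\hat v$ by a single arc from $v$, keeping its label and flow. If $v$ is good, call this arc a *$j$-jump*. By Lemma 4.6, the $j$-jumps from a good vertex carry total flow $\rho_j$, and each label receives at most a fraction $4^{-j}$ of it.

By (7), the total flow has value at most $1+\sum_j\rho_jn/R_j=2$. Let $\Pi_z$ be the flow through $z$. Walk from $s$, choosing arcs in proportion to their flow. Each arc is used with probability at least half its flow. The tail of every arc reaches its head in $G$, so the walk expands to a path $Y\in\mathcal P$. In this expansion, a copy of an edge is replaced by that edge.

A step from a good vertex $v$ is *signed* if it uses the plus or minus arc. It is *armed* if, for every $0\le j\le J$, the walk has already made a $j$-jump from a vertex in the $j$-slab of $v$. For each armed signed step, set $w(e_v)=a_v$ if it uses the plus arc and $w(e_v)=-a_v$ if it uses the minus arc. All other weights are zero.

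*Step 2: the walk is long.* After a minus step from $v$, the path $Y$ avoids $e_v$. So $w(Y)$ is the sum of $a_v$ over the armed plus steps. The expected sum over all plus steps from good vertices is at least
$$\sum_{v\text{ good}}a_v\,q(e_v)/2\ge\alpha n/4=\Gamma/4 .$$

We bound the loss from unarmed steps. Fix $j$ and a $j$-slab. For a good $v$ in this slab, let $p_v$ be the probability that the walk reaches $v$ with no earlier $j$-jump from the slab. There is at most one first such jump, so $\sum_vp_v\rho_j/\Pi_v\le1$. The expected loss due to this slab is at most
$$\sum_vp_v\,\frac{a_vq(e_v)}{\Pi_v}\le\frac\alpha{\rho_j}=\frac{2^j}{72(J+1)} .$$
Summing over at most $9\Gamma/2^j$ slabs, and then over $j$, gives at most $\Gamma/8$. Hence $\mathbb E\,w(Y)\ge\Gamma/8$. Lemma 4.4 gives $w(Y)\le8\Gamma$ always, and (i) follows.

*Step 3: a jump disperses the walk.* Condition on the history up to a good vertex, and on the next step being a $j$-jump. Let $r(z)$ be the probability that the walk visits $z$ on or after landing. We claim that
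$$r(z)\le4^{-j}\,T_j\,\Pi_z.\tag{8}$$

Let $U$ be the set of possible labels of the jump. Let $\kappa(z)$ be the maximum, over paths in $G$ from $s$ to $z$, of the sum of $\ell_u$ over the edges $e_u$ on the path with $u\in U$. All these edges have both ends in one $j$-slab, so $\kappa\le T_j$.

We prove $r(z)\le4^{-j}\kappa(z)\Pi_z$ in topological order. It is trivial at $s$. The jump has label $u$ with probability at most $4^{-j}=4^{-j}q(e_u)\ell_u$. By induction,
$$4^jr(z)\le\sum_{u\in U:\ e_u\text{ enters }z}q(e_u)\ell_u+\sum_{\text{arcs }(y,z)}\mathrm{flow}(y,z)\,\kappa(y).$$
Combine the term for $u$ with the term for the plus arc of $u$, whose flow is $q(e_u)$. On that arc, $\kappa(u)+\ell_u\le\kappa(z)$. On every other arc, $\kappa(y)\le\kappa(z)$. The right side is thus at most $\kappa(z)\Pi_z$, which proves (8).

*Step 4: a fixed path meets little weight.* Fix $x\in\mathcal P$. The *load* of a step is $a_v^2$ if it is an armed signed step from $v$ with $e_v\in x$, and zero otherwise. By the definition of the clock, for any interval of clock values of length $T$,
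$$\sum\{\ell_v:\ v\text{ good},\ e_v\in x,\ \tau(v)\text{ in the interval}\}\le T+T_0.\tag{9}$$

Condition on any history, ending at a vertex $z$. We claim that the expected remaining load from vertices in the $J$-slab of $z$ is at most $D$.

Vertices with $0\le\tau(v)-\tau(z)<T_0$ contribute at most $\sum a_v\le2\alpha T_0=2$, by (9). Every other relevant vertex lies in a band $T_j\le\tau(v)-\tau(z)<2T_j$ for some $j<J$.

A vertex in this band is in a later $j$-slab than $z$. An armed step from it must therefore follow the first $j$-jump made from now on. Condition on the history up to that jump. By (8), the probability of a later signed step from $v$ is at most $2q(e_v)4^{-j}T_j$. By (9), the band contributes an expected load of at most
$$\sum_va_v^2\cdot2q(e_v)4^{-j}T_j=2\alpha^24^{-j}T_j\sum_v\ell_v\le4\alpha^24^{-j}T_j^2=4 .$$
This proves the claim.

*Step 5: concentration.* Divide the walk into phases. A phase ends when its load exceeds $2D$, when the walk leaves the current $J$-slab, or when it reaches $t$. Call the phase *heavy* if its load exceeds $2D$. Every phase has load at most $2D+1\le3D$.

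By Step 4 and Markov's inequality, a phase is heavy with conditional probability at most $1/2$. At most $9\sigma\le9\xi$ phases are not heavy, since there are at most $9\sigma$ slabs at scale $J$. If there are more than $30\xi$ phases, then at least $21\xi$ of the first $30\xi$ are heavy. By comparison with fair coins and Hoeffding's inequality, this has probability at most $e^{-\xi}$. So the total load $Z$ is at most $90D\xi$, except with probability $e^{-\xi}$.

Whether a step is armed is determined by the past. Given the past, and given that the step is signed, its sign is uniform. Since $\cosh y\le e^{y^2/2}$, conditioning step by step gives
$$\mathbb E\exp\big(\theta w(x)-\theta^2Z/2\big)\le1\qquad\text{for all real }\theta.$$
Markov's inequality, with the best choice of $\theta$, now yields
$$\Pr\big(|w(x)|\ge14\sqrt D\,\xi,\ Z\le90D\xi\big)\le2\exp\Big(-\frac{196D\xi^2}{180D\xi}\Big)\le2e^{-\xi}.$$
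This proves (ii). □

**LEMMA 4.9.** *If DECOMPOSE$(J,\sigma)$ fails, then for every $k\ge2$,*
$$1+\mathrm{err}_k(G)\ge\frac{c\,2^J\sigma}{\sqrt{J+1}\,(\sigma+\log k)}.$$

PROOF. Scale so that $\mu=1$. A solution to Problem 1 solves Problem 2 with the same error, so it suffices to treat Problems 2 and 3.

Take an algorithm with budget $k$ and error $\gamma$, and repeat it a constant number of times. For Problem 2, return the median answer. For Problem 3, measure the returned paths and keep the longest. The new algorithm makes $k'\le Ck$ measurements and has error at most $\gamma$ with probability at least $0.999$. In Problem 3, it measures the path it returns.

Put $\xi=\sigma+\lceil\ln(3000k')\rceil$. Draw $w$ from Lemma 4.8 and divide it by $14\sqrt D\,\xi$. Let $g=\Gamma/(224\sqrt D\,\xi)$. If $g\le1$, the lemma is trivial, so assume $g>1$. Define
$$\mathcal L_w(x)=\begin{cases}0&\text{if }|w(x)|\le1,\\ w(x)&\text{otherwise.}\end{cases}$$
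Both $\mathcal L_w$ and the zero function are environments. Run the algorithm in both with the same random choices.

The paths measured in the zero environment are independent of $w$. By Lemma 4.8(ii), $\mathcal L_w$ vanishes on all of them with probability at least $0.999$, and then the two executions coincide. Thus, with probability at least $1/128-0.003>0$, the executions coincide, both have error at most $\gamma$, and $\max\mathcal L_w\ge g$.

In Problem 2, this forces $\gamma\ge g/2$. In Problem 3, the returned path has length zero, which forces $\gamma\ge g$. □

### 4.4 The Main Theorems

Given $\sigma$, run DECOMPOSE$(J,\sigma)$ for $J=0,1,2,\dots$ until it first succeeds. Call the result $\mathcal D_\sigma$. By Lemma 4.7, the final $J$ is at most $\lceil\log b\rceil$, and
$$\sqrt{\mathrm{size}(\mathcal D_\sigma)}\le2^J,\qquad\mathrm{cost}(\mathcal D_\sigma)\le C\,2^J\sigma\log^6b.\tag{10}$$
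Either $J=0$ or the call with $J-1$ failed. In both cases, using Lemma 4.9 in the second,
$$2^J\le C\sqrt{\log b}\,\Big(1+\frac{\log k}\sigma\Big)\big(1+\mathrm{err}_k(G)\big)\qquad\text{for all }k\ge2.\tag{11}$$

**Theorem 4.10.** *Let $G$ be a directed acyclic graph with $b\ge2$, all of whose source-sink paths can be measured. In expected polynomial time, without knowing $\mu$, one can compute a set $S$ of $O(b\log^3b)$ paths and a number $\hat K$ with the following properties. Measuring $S$ solves Problems 1–3 with error at most $\hat K\mu$ in every environment. For each of the three problems and every $k\ge2$,*
$$\hat K\le C\log^8b\cdot\log k\cdot\big(1+\mathrm{err}_k(G)\big).$$

PROOF. Apply Lemma 4.2 to $\mathcal D_1$. By Lemma 3.1, we may take $\hat K=C\log b\cdot\mathrm{cost}(\mathcal D_1)$. Now use (10) and (11) with $\sigma=1$. □

The size of $S$ is optimal up to the factor $O(\log^3b)$, because a set of fewer than $b$ paths does not span $\mathcal P$.

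**Theorem 4.11.** *Under the same assumptions, for each of the three problems and every $k\ge Cb\log^3b$,*
$$\frac{\Lambda_{\log k}(G)}{C\log^7b}\ \le\ 1+\mathrm{err}_k(G)\ \le\ C\log^2b\cdot\Lambda_{\log k}(G).$$
*The upper bound is attained by a fixed test set. The lower bound holds for all $k\ge2$.*

PROOF. For the lower bound, take $\sigma=\lceil\log k\rceil$. By (10) and (11),
$$\Lambda_{\log k}(G)\le\sqrt{\mathrm{size}(\mathcal D_\sigma)}+\frac{\mathrm{cost}(\mathcal D_\sigma)}{\log k}\le C\log^7b\cdot\big(1+\mathrm{err}_k(G)\big).$$

For the upper bound, let $\mathcal D$ attain $\Lambda_{\log k}(G)$, and let $C_1$ be the constant in the exponent of Lemma 4.3. If $k<b^{C_1}$, then $\mathrm{cost}(\mathcal D)\le C_1\log b\cdot\Lambda_{\log k}(G)$, and we use Lemma 4.2. Otherwise, we use Lemma 4.3 with $p=\lfloor\log k/(C_1\log b)\rfloor$. In either case Lemma 3.1 completes the proof. □

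The decomposition $\mathcal D_\sigma$ is found in expected time polynomial in the size of $G$ and in $\log k$. So, for every budget in this range, $1+\mathrm{err}_k(G)$ can be approximated within a polylogarithmic factor before any measurement is made.

### 4.5 Analysis under the General Weight-Perturbation Model

In the game of Seshia and Rakhlin, the environment chooses weights $w_i$ in each round $i$, based on the past. The algorithm then chooses a path $x_i$ and observes a random length $l_i$. The conditional mean of $l_i$ is within $\mu$ of $w_i(x_i)$. Assume that $|l_i|\le M_0$ always.

**COROLLARY 4.12.** *Let $S$ and $\hat K$ be as in Theorem 4.10, and draw $x_1,\dots,x_T$ independently and uniformly from $S$. One can compute $\hat w$ such that, with probability at least $1-\delta$, for all $x\in\mathcal P$,*
$$\Big|\hat w(x)-\frac1T\sum_{i=1}^Tw_i(x)\Big|\le\hat K\Big(\mu+2|S|M_0\sqrt{\frac{2\ln(2|S|/\delta)}T}\Big).$$

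PROOF. For $x\in S$, average the quantities $|S|\,l_i\,\mathbf 1[x_i=x]$ over the rounds. Each has conditional mean within $\mu$ of $w_i(x)$, and differs from that mean by at most $2|S|M_0$. Apply the Azuma–Hoeffding inequality and a union bound over $S$. Then apply Lemma 3.1 to the averaged weights, noting that $2K(S)\le\hat K$. □

Thus $\hat K$ takes the place of the coefficient $2b+1$ in the guarantee for GameTime. The fixed environments of Section 3.1 are special cases of this game, so our lower bounds apply to it as well.

## 5. EXAMPLES

### 5.1 Two General Bounds

A single cluster gives cost at most $2+\sqrt b$. Alternatively, fix every vertex and cut the outgoing edge that leads to fewer paths. Each cut edge at least halves the number of possible continuations, so the cost is at most $1+\log|\mathcal P|$.

Both bounds can be far from optimal. Consider $r$ successive stages. Each stage selects one of $r^5$ separate handlers, and each handler is a chain of $r^2$ conditionals. Here $\sqrt b=\Theta(r^4)$ and $\log|\mathcal P|=\Theta(r^3)$.

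Make each handler a cluster. Implement each selection as a chain of fixed vertices, so that a path uses at most one cut edge per stage. The cost is $O(r^2)$, and Lemma 4.2 gives error $O(b^{1/4}\log b)\mu$.

### 5.2 The Value of Additional Measurements

In a chain of $b-1$ conditionals, one path visits all vertices and uses all cut edges. Hence $\mathrm{cost}(\mathcal D)\ge(b-1)/\sqrt{\mathrm{size}(\mathcal D)}$. Clusters of $\lceil b/\sigma\rceil$ consecutive vertices match the resulting bound, so
$$\Lambda_\sigma=\Theta\big(1+\sqrt{b/\sigma}\big).$$

Now take an $r\times r$ grid with edges directed right and up, and send the edges that leave the grid to $t$. Here $b=r^2+1$. For each row and each column, choose a path that traverses it completely. Every cut edge lies on one of these $2r$ paths, and a cluster $B$ meets at least $2\sqrt{|B|}$ of them. Their costs therefore sum to at least $r^2$, so every decomposition has cost at least $r/2$. Fixing all vertices gives cost $O(r)$. Thus
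$$\Lambda_\sigma=\Theta\big(1+\sqrt b/\sigma\big).$$

Up to logarithmic factors, both graphs have error $\sqrt b\,\mu$ at polynomial budgets, but larger budgets help much more on the grid. The grid also shows that the factor $\log k$ in Theorem 4.10 cannot be replaced by a smaller power of $\log k$.

### 5.3 Infeasible Paths

Theorem 4.10 does not extend to arbitrary subsets of $\mathcal P$. To see this, we adapt the nearly orthogonal construction of Du et al. [2020] and Lattimore et al. [2020].

Identify the paths through $n$ conditionals with $\{-1,1\}^n$, and declare only $n^2$ random paths feasible. With high probability, their pairwise inner products are $O(\sqrt{n\log n})$ in absolute value. Measuring all of them gives error zero. If a set of feasible tests omits a feasible path $z$, however, the linear function $\langle z,\cdot\rangle$ shows that its accuracy is $\Omega(\sqrt{n/\log n})$.

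## 6. CONCLUSIONS

On an acyclic graph whose paths can all be measured, the error of timing analysis under bounded perturbation is determined, up to polylogarithmic factors, by how cheaply the graph splits into clusters. A fixed set of nearly linearly many tests comes that close to every adaptive method with a polynomial budget. Within this model, the result justifies the central choice behind basis-path testing: a small test set selected from the graph alone.

We have not optimized the logarithmic factors or implemented the algorithm. Two questions remain open. One is whether $O(b)$ tests suffice in Theorem 4.10. The other is which restricted forms of path infeasibility preserve its conclusion.

## A. SPARSIFICATION RESULTS

Besides standard flow theory and scalar concentration inequalities, the proofs use three published results.

**LEMMA A.1** [Batson et al. 2012]. *Let $\nu$ be a finitely supported nonnegative measure on $\mathbb R^m$, and let $0<\varepsilon<1$. There is a nonnegative measure $\hat\nu$ on $O(m/\varepsilon^2)$ points of its support such that $\int f^2d\hat\nu$ is within a factor $1\pm\varepsilon$ of $\int f^2d\nu$ for every linear $f$. It can be computed in time polynomial in $m$, $1/\varepsilon$ and the size of the support.*

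**LEMMA A.2** (matrix Chernoff bound; see Tropp [2012]). *Let $X$ be a random vector in $\mathbb R^m$ such that $f(X)^2\le A\,\mathbb Ef(X)^2$ almost surely for every linear $f$, and let $0<\varepsilon<1$. Take $CA\varepsilon^{-2}\log(2m)$ independent samples. With probability at least $1/2$, the empirical mean of $f^2$ is within a factor $1\pm\varepsilon$ of $\mathbb Ef(X)^2$ for all linear $f$ simultaneously.*

**LEMMA A.3** [Barvinok 2014, Lemma 3.1 of the arXiv version]. *Every nonempty compact set $Z\subset\mathbb R^m$ has a subset $Z'$ of at most $4m$ points such that $\max_Z|f|\le3\sqrt m\,\max_{Z'}|f|$ for every linear $f$.*
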